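# The hardness of testing conditional independence under total positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hore, Soloff, Barber and Samworth test the conditional independence of $X$ and $Y$ given $Z$ assuming that $X$ is stochastically nondecreasing in $Z$, and ask what can be done under total positivity. We show that, with $d$ confounders, even multivariate total positivity (MTP$_2$) of the whole vector $(X,Y,Z)$ does not allow a polynomial sample size. We construct a binary MTP$_2$ alternative, with conditional dependence of constant size, whose detection by any test valid under the MTP$_2$ null requires $\exp(d^{1/2-o(1)})$ observations. The exponent is sharp: a finite-sample valid, though computationally impractical, test detects every MTP$_2$ alternative in which the signs of $X$ and $Y$ have constant expected conditional covariance, using $\exp(d^{1/2+o(1)})$ observations. The hardness extends to parametric alternatives, since there is a well-conditioned Gaussian MTP$_2$ alternative that requires $\exp(cd^{1/7})$ observations. Finally, for a larger null that assumes stochastic monotonicity and a monotone representation of $Z$, we determine the logarithm of the sample size needed in a Gaussian linear model, up to a factor $\log^2 d$, for effect sizes between $d^{-1/2}$ and $1/2$.

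## 1 Introduction

Suppose we observe $n$ independent copies of $(X,Y,Z)\sim P$, where $X,Y\in\mathbb R$ and $Z\in\mathbb R^d$, and wish to test
$$H_0^{\rm CI}:\ X\perp\!\!\!\perp Y\mid Z .$$
Shah and Peters (2020) proved that a test with level $\alpha$ over all absolutely continuous null distributions has power at most $\alpha$ at every absolutely continuous alternative. The null must therefore be restricted. Hore et al. (2025) do this with a shape constraint, which we state for the coordinatewise order.

**Assumption 1 (Stochastic monotonicity).** There is a set $\mathcal Z_0$ with $\mathbb P\{Z\in\mathcal Z_0\}=1$ on which $z\mapsto\mathbb P\{X>x\mid Z=z\}$ is nondecreasing for every $x$.

Their `PairSwap-ICI` test swaps $X$ values within pairs of observations whose $Z$ values are ordered. It is valid in finite samples, and it has strong power guarantees when $d=1$. In high dimensions, however, ordered pairs can be scarce. Consider the Gaussian linear model
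$$X=\gamma^\top Z+\beta Y+\zeta,\qquad (Z,Y,\zeta)\sim\mathcal N(0,I_{d+2}),\qquad \gamma\in(0,\infty)^d. \tag{1}$$
The sample contains an ordered pair with probability at most $n^22^{-d}$, so the test needs at least of order $2^{d/2}$ observations. On the other hand, the bound of Hore et al. (2025, Section 4.2) on the power of an arbitrary valid test gives $\alpha+\sqrt n|\beta|/2$ here, which is vacuous once $n\ge4/\beta^2$.

Hore et al. close by asking about stronger models of dependence, including likelihood ratio ordering and total positivity. Both imply Assumption 1, so the issue is how much power they add. We study this question when $d$ is large.

### 1.1 Our approach

A distribution on $\mathbb R^k$ is *MTP$_2$* if it has a density $p$, with respect to a product of $\sigma$-finite measures, such that
$$p(u\wedge u')\,p(u\vee u')\ge p(u)\,p(u')\quad\text{for all }u,u'.$$
We use two facts from Karlin and Rinott (1980). First, marginals of MTP$_2$ densities are MTP$_2$. Second, a strictly positive density on a product of subsets of $\mathbb R$ is MTP$_2$ if it satisfies the inequality in each pair of coordinates with the others fixed. Our main null hypothesis constrains all the variables jointly:
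$$H_0^{\rm TP}:\ X\perp\!\!\!\perp Y\mid Z,\ \text{ and }(X,Y,Z)\text{ is MTP}_2 .$$
A lower bound for this null also applies to every larger null, such as the one requiring only that $(X,Z)$ be MTP$_2$. Our upper bound needs much less.

**Assumption 2 (Monotone design).** $Z$ has the distribution of $F(U)$, where $U$ has $d$ independent standard exponential coordinates and $F$ is an unknown Borel map that is nondecreasing on a set of full measure.

We write $H_0^{\rm mon}$ for $H_0^{\rm CI}$ together with Assumptions 1 and 2. Some condition on the design is necessary, because Assumption 1 is vacuous when $Z$ lies on a line of negative slope in $\mathbb R^2$.

Both assumptions hold whenever $(X,Z)$ is MTP$_2$, so $H_0^{\rm TP}\subseteq H_0^{\rm mon}$. Indeed, if $z\le z'$ and $x\le x'$, then $p(x',z)p(x,z')\le p(x,z)p(x',z')$. This is likelihood ratio ordering, and it gives Assumption 1 on the set where the density of $Z$ is positive and finite. The same applies to each coordinate of $Z$ given its predecessors. Generating the coordinates successively from their conditional quantile functions then gives Assumption 2.

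We measure conditional dependence by
$$\theta(P)=\mathbb E\big[\operatorname{Cov}\big(\mathbb 1\{X>0\},\mathbb 1\{Y>0\}\mid Z\big)\big],$$
which vanishes under $H_0^{\rm CI}$. Tests $\phi$ take values in $[0,1]$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 1.2 Background: monotone functions in high dimensions

Conditional independence under MTP$_2$ was studied structurally by Fallat et al. (2017), and Wang et al. (2020) use conditional independence tests to learn Gaussian MTP$_2$ graphs. Minimax rates are known for discrete distributions (Canonne et al., 2018) and smooth distributions (Neykov et al., 2021). As in the last two papers, our lower bounds use mixtures of distributions perturbed by random functions of $Z$. The difficulty here is to keep every null distribution totally positive.

The scale $\sqrt d$ is familiar from learning theory. Monotone functions can be learned to constant accuracy from $\exp(d^{1/2+o(1)})$ examples under product measures (Bshouty and Tamon, 1996; Harms and Yoshida, 2022; Black, 2024) and under many rapidly mixing Ising models (Chandrasekaran et al., 2026). Black (2024) proves a matching lower bound for testing monotonicity from uniform samples. Following Talagrand (1996) and Belovs and Blais (2016), he places random labels on many mutually incomparable sets. The resulting joint distributions of label and covariates are not MTP$_2$.

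We keep the idea of randomly labelling incomparable sets. Our sets come from ties in a recursive majority, a function whose near-maximal noise sensitivity was shown by Mossel and O'Donnell (2003), and we pair the labels as in Paninski (2008). Our Gaussian examples adapt the positive stable mixtures that Reich and Shaby (2012) use for spatial extremes.

### 1.3 Our contributions

Section 2 gives a test of $H_0^{\rm mon}$, which serves to show that our lower bounds are tight. Our main results are the following three lower bounds. Each holds against a single explicit alternative, which the analyst may know in advance.

| Null | Alternative | Lower bound on $\log n$ | Upper bound on $\log n$ |
|---|---|---|---|
| $H_0^{\rm TP}$ | binary MTP$_2$ (Theorem 2) | $\sqrt d\,e^{-C\sqrt{\log d}}$ | $C\sqrt d\log^2d$ |
| $H_0^{\rm TP}$ | Gaussian MTP$_2$ (Theorem 4) | $c\,d^{1/7}$ | $C\sqrt d\log^2d$ |
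| $H_0^{\rm mon}$ | model (1) with $\gamma_j=d^{-1/2}\le\beta\le\frac12$ (Theorem 5) | $c\sqrt d/\beta$ | $C(\sqrt d/\beta)\log^2d$ |

Here $d$ is large, and $n$ is the sample size needed for level $0.05$ and power $0.9$. Section 3 proves the first lower bound, Section 4 presents the other two, and Section 5 describes the remaining gaps. The other proofs are in the appendices.

## 2 Methodology

Let $f(z)=\mathbb P\{X>0\mid Z=z\}$, so that
$$\theta(P)=\mathbb E\big[(\mathbb 1\{X>0\}-f(Z))\,\mathbb 1\{Y>0\}\big].$$
It therefore suffices to estimate $f$ in $L^1(P_Z)$. Given a target $\varepsilon$, we use three independent subsamples.

1. The first subsample defines a map $\mathsf r$ from $\mathbb R^d$ to a finite grid, by ranking each coordinate among its observed values. This is a form of the downsampling of Harms and Yoshida (2022).
2. The second selects $\hat g$ from a finite dictionary $\mathcal F$ of functions on the grid, by the minimum distance method of Yatracos (1985). The dictionary depends only on $d$ and $\varepsilon$.
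3. The third is used to average $\big(\mathbb 1\{X>0\}-\hat g(\mathsf r(Z))\big)\mathbb 1\{Y>0\}$.

We let $\hat\theta$ be the median of independent repetitions of this estimate, and reject when $|\hat\theta|\ge\varepsilon/2$.

**Theorem 1.** *Let $\alpha,\varepsilon\in(0,1)$ and suppose that*
$$n\ge\log(2/\alpha)\,\exp\big\{C\sqrt d\,\varepsilon^{-1}\log^2(2d/\varepsilon)\big\}.$$
*With the choices made in Appendix A, $\mathbb P\{|\hat\theta-\theta(P)|\ge\varepsilon/2\}\le\alpha$ for every $P$ satisfying Assumptions 1 and 2. In particular, the test has level $\alpha$ over $H_0^{\rm mon}$, and power at least $1-\alpha$ at every such $P$ with $|\theta(P)|\ge\varepsilon$.*

## 3 Hardness of testing the null $H_0^{\rm TP}$

Total positivity constrains every mixed second difference of the log-density, so one might expect it to allow a far smaller sample than Theorem 1 uses. Our first main result shows that the exponent $1/2$ does not change.

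**Theorem 2.** *There are universal constants $\varepsilon_0,d_0,C>0$ with the following property. For every $d\ge d_0$, there is a strictly positive MTP$_2$ distribution $P$ on $\{\pm1\}^{d+2}$ with $\theta(P)\ge\varepsilon_0$, such that every test $\phi$ with level $\alpha$ over $H_0^{\rm TP}$ satisfies*
$$\mathbb E_P[\phi]\le\alpha+n^2\exp\big(-\sqrt d\,e^{-C\sqrt{\log d}}\big).$$

Combining Theorems 1 and 2 gives the following.

**Corollary 3.** *Fix $\varepsilon\in(0,\varepsilon_0]$. The least $n$ for which some test has level $0.05$ over $H_0^{\rm TP}$, and power $0.9$ at all MTP$_2$ distributions with $\theta\ge\varepsilon$, is $\exp(d^{1/2+o(1)})$ as $d\to\infty$.*

The idea of the proof is to attach to each configuration a long *record*, and to build a supermodular function that is strictly supermodular wherever a function of the record could fail to be. Any small function of the record can then be added to the log-density without destroying total positivity.

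*Proof of Theorem 2.* There are five steps.

**Step 1: recursive majority with ties.** Fix $L\ge1$ and a large even universal constant $b_0$. Consider a tree whose nodes at level $\ell\in\{0,\dots,L\}$ have $b_\ell=2^\ell b_0$ children, with the root at level $0$. Its $m=\prod_{\ell=0}^Lb_\ell$ leaves carry a vector $r\in\{\pm1\}^m$.

The *value* $v_u$ of a leaf $u$ is its entry of $r$. For an internal node $u$, let $S_u$ be the sum of its children's values, and let $v_u=\operatorname{sign}(S_u)\in\{-1,0,1\}$. The *record* $A_u$ equals $v_u$ if $v_u\ne0$, and otherwise is the ordered list of the children's records. We omit the subscript at the root.

Each $v_u$ is odd and nondecreasing in $r$. The record $A_u(-r)$, written $-A_u(r)$, is obtained by reversing all signs in $A_u(r)$, and so differs from $A_u(r)$. Moreover,
$$r\le r'\ \text{ and }\ v_u(r)=v_u(r')\quad\Longrightarrow\quad A_u(r)=A_u(r'). \tag{2}$$
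This is immediate if the common value is nonzero. If it is zero, then the two sums $S_u$ agree, so each child has the same value at $r$ and $r'$, and (2) follows by induction.

**Step 2: a supermodular potential.** Let $h(s)=|s-1|+|s|+|s+1|-2$. This function is even, convex and $3$-Lipschitz, with $0\le h(s)\le3|s|$. Put $V_u=0$ at the leaves, and otherwise
$$V_u=h(S_u)+7\sum_{w\text{ child of }u}V_w .$$
Fix $r,r'$, and write $Dg=g(r\vee r')+g(r\wedge r')-g(r)-g(r')$. Call $u$ *neutral* if $\{v_u(r\wedge r'),v_u(r\vee r')\}=\{v_u(r),v_u(r')\}$ as multisets. We claim that
$$DV_u\ge\mathbb 1\{u\text{ is not neutral}\}. \tag{3}$$

Leaves are neutral, so suppose that (3) holds for the children of $u$, and that $N$ of them are not neutral. Let $s_-,s,s',s_+$ be the values of $S_u$ at $r\wedge r',r,r',r\vee r'$, so that $s,s'\in[s_-,s_+]$. A neutral child $w$ has $Dv_w=0$, and every child has $|Dv_w|\le2$ by monotonicity. Hence $s_+$ is within $2N$ of $s+s'-s_-$. Convexity gives $h(s_-)+h(s+s'-s_-)\ge h(s)+h(s')$, and therefore
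$$DV_u\ge-6N+7N=N .$$

It remains to treat the case where $N=0$ and $u$ is not neutral. Then $s_-+s_+=s+s'$, both $s$ and $s'$ lie strictly between $s_-$ and $s_+$, and $\operatorname{sign}(s_-)\ne\operatorname{sign}(s_+)$. Consequently some $j\in\{-1,0,1\}$ lies strictly between $s_-$ and $s_+$, and
$$|s-j|+|s'-j|=\max\{|s-s'|,\,|s_-+s_+-2j|\}\le |s_--j|+|s_+-j|-2 .$$
The other terms of $h$ contribute nonnegatively, which proves (3).

If the root is neutral, then (2) shows that $Dg=0$ for every function $g$ of the root record. Thus, for any $t>0$,
$$8tV+g\ \text{ is supermodular whenever $g$ is a function of $A$ with }|g|\le2t. \tag{4}$$

**Step 3: the distribution of the record.** Set $t=(24\cdot7^L\sqrt{b_L})^{-1}$. For a node $u$ at level $\ell$, let $\mu_\ell\propto\exp(8t7^\ell V_u)$ be a distribution on the leaves below $u$. Let $\mu_{L+1}$ be uniform on $\{\pm1\}$, and write $\mu=\mu_0$. Each $\mu_\ell$ is symmetric under $r\mapsto-r$, and
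$$\mu_\ell=N_\ell^{-1}\exp\{8t7^\ell h(S_u)\}\,\mu_{\ell+1}^{\otimes b_\ell}.$$
Under the product measure, $S_u$ is a sum of $b_\ell$ independent symmetric variables in $[-1,1]$. Hence
$$1\le N_\ell\le\mathbb E\,e^{|S_u|/\sqrt{b_\ell}}\le2e^{1/2}<4.$$
If $p_0$ is the probability that a child has value zero, then, since $b_\ell$ is even, the product measure gives the event $S_u=0$ probability
$$\frac1{2\pi}\int_{-\pi}^{\pi}\{p_0+(1-p_0)\cos x\}^{b_\ell}dx\ge\frac1{2\pi}\int_{|x|\le b_\ell^{-1/2}}(1-x^2/2)^{b_\ell}dx\ge\frac1{7\sqrt{b_\ell}} .$$

Call a node at level $L$ *good* if its value is zero. Call a node at level $\ell<L$ good if its value is zero and at least $\sqrt{b_\ell}/160$ of its children are good. Goodness is determined by the record and is preserved by $r\mapsto-r$. We claim that
$$\mu_\ell(\text{good})\ge\frac1{56\sqrt{b_\ell}}. \tag{5}$$
For $\ell=L$, this follows from the preceding bounds and $h(0)=0$. If (5) holds at level $\ell+1$, then under the product measure the number of good children is binomial with mean at least $\sqrt{b_\ell}/80$. By Chernoff's bound, it is below $\sqrt{b_\ell}/160$ with probability at most $e^{-\sqrt{b_\ell}/640}$. We choose $b_0$ so that this is at most $1/(14\sqrt{b_\ell})$ for all $\ell$. Subtracting, and dividing by $N_\ell<4$, gives (5).

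Since $h(0)=0$ and $N_\ell\ge1$, the probability of any particular good record is at most the product of the probabilities of its children's records. At level $L$ this product is $2^{-b_L}$. Iterating up the tree, every good root record $a$ satisfies
$$\mu(A=a)\le2^{-k},\qquad k=160^{-L}\sqrt m. \tag{6}$$

**Step 4: the nulls and the alternative.** Assign a uniform random sign $\omega(a)$ to each good root record, with $\omega(-a)=-\omega(a)$ and independently across the pairs $\pm a$. Let $g_\omega(r)=\omega(A(r))$ if the root is good, and $g_\omega(r)=v(r)$ otherwise. This function is odd. It is also nondecreasing: if $r\le r'$, then either (2) applies, or $g_\omega(r)=-1$, or $g_\omega(r')=1$.

Let $B=t^{-2}$, which is an integer, and write $z=(z_1,\dots,z_B)$ with blocks $z_b\in\{\pm1\}^m$. Take independent copies $\omega_1,\dots,\omega_B$, now denoted collectively by $\omega$, and define
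$$Q_\omega(x,y,z)=\frac1{\mathcal K}\prod_{b=1}^B\mu(z_b)\exp\{t(x+y)g_{\omega_b}(z_b)\},\qquad x,y\in\{\pm1\}.$$
Under $\mu$, the variable $g_{\omega_b}$ is symmetric and its absolute value does not depend on $\omega$. Hence the normalizing constant $\mathcal K$ does not depend on $\omega$, and $\mathcal K\le4\cosh^B(2t)\le4e^2$.

The mass function factorizes in $x$ and $y$ given $z$. Its logarithm is supermodular in $z$ by (4), and its increments in $x$ and in $y$ are nondecreasing in $z$. Therefore $Q_\omega\in H_0^{\rm TP}$.

The alternative is $P=\mathbb E_\omega Q_\omega$. With $I(r)=\mathbb 1\{\text{the root is good}\}$ and $\kappa=\log\cosh(2t)\in[t^2,2t^2]$,
$$P(x,y,z)=\frac1{\mathcal K}\prod_{b=1}^B\mu(z_b)\exp\big\{t(x+y)v(z_b)+\kappa\mathbb 1\{x=y\}I(z_b)\big\}.$$
For fixed $x,y$, each exponent is a function of the record bounded by $2t$, so (4) applies. Its increment in $x$ is $2tv+\kappa yI$. This is nondecreasing in $y$, and it is nondecreasing in $z_b$ by the argument used for $g_\omega$. By symmetry in $x$ and $y$, the distribution $P$ is MTP$_2$.

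To bound $\theta(P)$, put $H=t\sum_bv(z_b)$ and $J=\kappa\sum_bI(z_b)\le2$. Given $z$, the four values of $(x,y)$ have weights $e^{J+2H},e^{J-2H},1,1$. Thus
$$\theta(P)=\frac1{\mathcal K}\,\mathbb E_{\mu^{\otimes B}}\left[\frac{e^{2J}-1}{2+2e^J\cosh(2H)}\right].$$
Given the indicators $I(z_b)$, the $v(z_b)$ are independent and symmetric, so $\cosh(2H)$ has conditional mean at most $e^2$. By Jensen's inequality and (5),
$$\theta(P)\ge\frac{2\,\mathbb E_{\mu^{\otimes B}}[J]}{4e^2(2+2e^4)}\ge\frac{c}{\sqrt{b_0}}=:\varepsilon_0 .$$

**Step 5: comparing the samples.** Say that a sample has a *collision* if, in some block, two observations have good records that agree up to sign. For a sample $o_1,\dots,o_n$ without a collision, the signs entering $\prod_iQ_\omega(o_i)$ are independent, so $\mathbb E_\omega\prod_iQ_\omega(o_i)=\prod_iP(o_i)$.

Under $P$, given $(x,y)$, each block has density at most $e^{2t}\le2$ with respect to $\mu$, because its normalizing factor is at least one. By (6),
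$$\mathbb E_P[\phi]\le\mathbb E_\omega\mathbb E_{Q_\omega}[\phi]+P^{\otimes n}(\text{collision})\le\alpha+2n^2B\,2^{-k}.$$

Finally, take the largest $L$ with $mB\le d$, and fill any remaining coordinates with independent uniform signs. Since $m\ge2^{L^2/2}$, we have $L\le C\sqrt{\log d}$. Also $B\le e^{CL}$, and increasing $L$ by one multiplies $mB$ by at most $e^{CL}$. Hence $m\ge de^{-CL}$ and $k\ge\sqrt d\,e^{-C\sqrt{\log d}}$, which proves the theorem for large $d$. $\square$

## 4 Hardness against Gaussian alternatives

The alternative in Theorem 2 is elaborate. One might hope that a test valid over $H_0^{\rm TP}$ could at least detect Gaussian alternatives with polynomially many observations. This is also false.

**Theorem 4.** *For every sufficiently large $d$, there is a centred Gaussian MTP$_2$ distribution $P$ on $\mathbb R^{d+2}$, with covariance eigenvalues in $[1/2,3]$ and with $\operatorname{Corr}(X,Y\mid Z)=1/15$, such that every test $\phi$ with level $\alpha$ over $H_0^{\rm TP}$ satisfies*
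$$\mathbb E_P[\phi]\le\alpha+Cn\exp(-cd^{1/7}).$$
*Moreover, $\theta(P)$ is a positive constant that does not depend on $d$.*

The classical partial correlation test detects this alternative with $d+O(1)$ observations. The superpolynomial cost comes entirely from requiring validity over the non-Gaussian members of $H_0^{\rm TP}$.

We next return to model (1), where we can also track the effect size.

**Theorem 5.** *Let $P$ follow model (1) with $0<\beta\le1/2$. Suppose that $\phi$ has level $\alpha$ over all conditionally independent distributions in which $Z\sim\mathcal N(0,I_d)$ and $X\mid Z$ is normal, with constant variance and a smooth nondecreasing mean. Then*
$$\mathbb E_P[\phi]\le\alpha+Cn^2\exp\Big\{-c\sum_{j=1}^d\min\big(\gamma_j/\beta,\,1\big)\Big\}.$$

These null distributions belong to $H_0^{\rm mon}$, and their conditional laws of $X$ given $Z$ are likelihood ratio ordered. Take $\gamma_j=d^{-1/2}$ for all $j$. Writing $\Phi$ for the standard normal distribution function, we then have
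$$\theta(P)=\tfrac14\,\mathbb E\big[\Phi(\gamma^\top Z+\beta|Y|)-\Phi(\gamma^\top Z-\beta|Y|)\big]\ge c\beta .$$
For $d^{-1/2}\le\beta\le1/2$, Theorems 1 and 5 therefore determine $\log n$ up to a factor of order $\log^2d$. At fixed $\beta$, Assumption 2 reduces the $2^{d/2}$ observations needed by `PairSwap-ICI` to $\exp(d^{1/2+o(1)})$. Neither likelihood ratio ordering nor exact knowledge of $P_Z$ lowers the exponent further.

Both theorems rest on a smooth random function that is almost nondecreasing, yet behaves like independent Gaussian noise at sampled points.

**Lemma 6.** *For every $\lambda\in(0,1]^m$, there are a random smooth function $W:\mathbb R^m\to\mathbb R$ and a function $\rho:\mathbb R^m\times\mathbb R^m\to[0,1]$ with the following properties.*

1. *Everywhere, $\partial_jW\ge-\lambda_j$, and $|\partial_i\partial_jW|\le32$ for $i\ne j$.*
2. *For each $z$, $W(z)\sim\mathcal N(0,1)$.*
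3. *For any $z_1,\dots,z_N$, one can couple $W$, measurably in these points, with independent $\mathcal N(0,1)$ variables $W'_1,\dots,W'_N$ so that $\mathbb E|W(z_i)-W'_i|\le C\sum_{l\ne i}\rho(z_i,z_l)$ for each $i$.*
4. *For independent $Z,Z'\sim\mathcal N(0,I_m)$, $\mathbb E\rho(Z,Z')\le\exp(-c\sum_j\lambda_j)$.*

The lemma and both theorems are proved in Appendix B.

## 5 Discussion

Total positivity makes conditional independence testable in every dimension, but the worst-case sample size at a small constant separation is $\exp(d^{1/2+o(1)})$. Our results leave several questions open.

- *The Gaussian exponent.* For the hardest Gaussian alternatives to $H_0^{\rm TP}$ with constant $\theta$, we have only located the exponent between $1/7$ and $1/2$.
- *Weak dependence.* Theorem 5 shows that the factor $\varepsilon^{-1}$ in Theorem 1 is necessary for $H_0^{\rm mon}$ when $\varepsilon$ is at least of order $d^{-1/2}$. We have not shown this for $H_0^{\rm TP}$.
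- *Practical tests.* Our dictionary is far too large to search, and our constants are not optimized. It would be useful to describe the alternatives that a computationally efficient test of $H_0^{\rm TP}$ can detect with polynomially many observations.

## A Proof of Theorem 1

Set $\eta=\varepsilon/50$, $\delta=\eta/\sqrt d$ and $\tau=(\eta/d)^{C_1}$, where $C_1$ is a large universal constant.

### A.1 An upward perturbation

Let $U$ be as in Assumption 2. Put $U^+=U+G$, where $G$ is independent of $U$ and has independent Gamma$(\delta,1)$ coordinates. The law of $U^+$ is absolutely continuous, so $\Psi(U)\le\Psi(U^+)$ almost surely for any map $\Psi$ that is nondecreasing on a set of full measure.

Define $Kg(u)=\mathbb E\,g(u+G)$. This is a contraction from $L^2(P_{U^+})$ to $L^2(P_U)$, and inner products below are taken in $L^2(P_U)$. The next lemma uses the classical Laguerre expansion of gamma pairs (Eagleson, 1964).

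**Lemma A.1.** *We have $d_{\rm TV}(P_U,P_{U^+})\le\eta$. Moreover, there is an orthogonal projection $\Pi$ on $L^2(P_U)$, of rank $D$, such that*
$$\|(I-\Pi)K\|_{\rm op}\le\tau,\qquad\log D\le1+2\delta^{-1}\log(1/\tau)\log_2(4d).$$

*Proof.* The Kullback–Leibler divergence $\mathrm{KL}(P_{U_1}\|P_{U_1^+})$ equals $\log\Gamma(1+\delta)-\delta\Gamma'(1)$. This is at most $\delta^2$, since $(\log\Gamma)''\le\pi^2/6$ on $[1,\infty)$. Pinsker's inequality gives the first claim.

The Laguerre polynomials $L_k^{(\delta)}$ have generating function
$$\sum_kL_k^{(\delta)}(x)s^k=(1-s)^{-1-\delta}e^{-xs/(1-s)}.$$
They form an orthogonal basis for the Gamma$(1+\delta,1)$ law, with squared norms $\prod_{i=1}^k(1+\delta/i)\ge(k+1)^\delta$. Since $\mathbb Ee^{-G_1s/(1-s)}=(1-s)^\delta$, we have $\mathbb EL_k^{(\delta)}(u+G_1)=L_k^{(0)}(u)$. Hence $K$ is diagonal in the two orthonormal tensor bases, with entries at most $\prod_j(k_j+1)^{-\delta/2}$.

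Let $\Pi$ retain the indices with $\prod_j(k_j+1)\le\tau^{-2/\delta}$. With $q=\log_2(4d)\ge2$, their number is at most
$$\tau^{-2q/\delta}\Big(\sum_{i\ge1}i^{-q}\Big)^d\le\tau^{-2q/\delta}(1+3\cdot2^{-q})^d\le e\,\tau^{-2q/\delta}.\qquad\square$$

Now put $\kappa=\tau^3/D$ and $n_1=\lceil\kappa^{-2}\rceil$. Let $b$ be the least integer for which $s:=2^b-1\ge2n_1$, and let $\mathcal G=\{0,\dots,s\}^d$. Since $b\le C\log(D/\tau)\le CC_1(d/\eta)^3$, we may choose $C_1$ so that
$$(d+1)(2b+1)\tau\le\eta,\qquad 1/s\le\eta,\qquad d(n_1+1)(1-\kappa)^{n_1-1}\le1/12 . \tag{7}$$

### A.2 A dictionary for all monotone designs

Call a pair $(\Psi,g)$ *admissible* if $\Psi:\mathbb R_+^d\to\mathcal G$ is Borel and nondecreasing on a set of full measure, and $g:\mathcal G\to\{0,1/s,\dots,1\}$ is nondecreasing.

**Lemma A.2.** *There is a family $\mathcal F$ of functions $\mathcal G\to[0,1]$, with $\log|\mathcal F|\le(D/\tau)^C$, such that every admissible $(\Psi,g)$ satisfies*
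$$\min_{g'\in\mathcal F}\mathbb E\big|g(\Psi(U))-g'(\Psi(U))\big|\le4\eta .$$

*Proof.* Let $\bar\Psi=(\Psi,\,s\,g\circ\Psi)$, which has $d+1$ coordinates in $\{0,\dots,s\}$. Fix an orthonormal basis of the range of $\Pi$. For each $j\le d+1$ and $i\in\{0,\dots,s\}$, the $D$ coefficients of $\Pi K\mathbb 1\{\bar\Psi_j=i\}$ lie in $[-1,1]$. Round them down to multiples of $\tau4^{-b}D^{-1/2}$, and call the resulting array the *signature* of the pair.

For each signature that occurs, choose one admissible pair $(\Psi',g')$ having it, and put $g'$ in $\mathcal F$. Counting signatures gives the bound on $|\mathcal F|$.

Suppose that $(\Psi,g)$ and $(\Psi',g')$ have the same signature. Two integers $i<i'$ in $\{0,\dots,s\}$ lie respectively in the left half $I_-$ and the right half $I_+$ of exactly one dyadic interval $I$. Since $\mathbb P\{\bar\Psi'_j(U^+)<\bar\Psi'_j(U)\}=0$,
$$\mathbb P\{\bar\Psi_j(U^+)<\bar\Psi'_j(U)\}=\sum_I\Big\langle K\big(\mathbb 1\{\bar\Psi_j\in I_-\}-\mathbb 1\{\bar\Psi'_j\in I_-\}\big),\ \mathbb 1\{\bar\Psi'_j\in I_+\}\Big\rangle .$$

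Split $K$ as $\Pi K+(I-\Pi)K$. By equality of the signatures, $\Pi K$ contributes at most $\tau2^{-b}$ for each of the fewer than $2^b$ intervals. For $(I-\Pi)K$, group the intervals by their $b$ possible lengths. Intervals of one length are disjoint, so their terms involving $\bar\Psi_j$ contribute at most
$$\tau\sum_I\mathbb P\{\bar\Psi_j(U^+)\in I_-\}^{1/2}\,\mathbb P\{\bar\Psi'_j(U)\in I_+\}^{1/2}\le\tau .$$
The same bound holds with $\bar\Psi'_j$ in place of $\bar\Psi_j$. The total is at most $(2b+1)\tau$.

By (7), $\bar\Psi'(U)\le\bar\Psi(U^+)$ with probability at least $1-\eta$, and likewise with the two maps exchanged. By Lemma A.1, every nondecreasing $[0,1]$-valued function therefore has expectations at $\bar\Psi(U)$ and $\bar\Psi'(U)$ that differ by at most $2\eta$.

Apply this to $(w,i)\mapsto\max\{g'(w),i/s\}$ and $(w,i)\mapsto\min\{g'(w),i/s\}$. Their difference vanishes at $\bar\Psi'(U)$, and equals $|g'-g|(\Psi(U))$ at $\bar\Psi(U)$. $\square$

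### A.3 Completing the proof

**Step 1: discretization.** From the first $n_1$ observations, define $\mathsf r:\mathbb R^d\to\mathcal G$ by
$$\mathsf r_j(z)=\#\{i:Z_{ij}<z_j\}+\#\{i:Z_{ij}\le z_j\}.$$
In each coordinate, the level sets are the observed values and the open *gaps* that they leave. The gap to the right of a given observation has marginal probability above $\kappa$ only if the other observations miss an interval, determined by that observation, of probability at least $\kappa$. The same applies to the leftmost gap. By (7), with probability at least $11/12$, all gaps have probability at most $\kappa$. We condition on a first subsample for which this holds.

Write $Z=F(U)$ and $Z^+=F(U^+)$. Fix $j$, and let $B_1,B_2,\dots$ be the preimages of the gaps under $F_j$. Let $e_1,\dots,e_D$ be an orthonormal basis of the range of $\Pi$, and let $E=\{\sum_ke_k^2\le D/\tau\}$. Then $\mathbb P\{U\notin E\}\le\tau$ by Markov's inequality. On $E$ we have $|\Pi K\mathbb 1_{B_i}|\le(D/\tau)^{1/2}\,\mathbb P\{U^+\in B_i\}^{1/2}$. The probability that $Z_j$ and $Z_j^+$ lie in the same gap is therefore at most
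$$\tau+\sum_i\langle K\mathbb 1_{B_i},\mathbb 1_{B_i\cap E}\rangle\le\tau+\Big(\tau+\sqrt{D\kappa/\tau}\Big)\sum_i\mathbb P\{U\in B_i\}^{1/2}\mathbb P\{U^+\in B_i\}^{1/2}\le3\tau .$$

If this happens for no $j$, then $\mathsf r(z)\le\mathsf r(Z)$ implies $z\le Z^+$. Define $\bar f(w)=\sup\{f(z):z\in\mathcal Z_0,\ \mathsf r(z)\le w\}$, with $\sup\emptyset=0$. Then $\bar f(\mathsf r(Z))\ge f(Z)$ almost surely, and $\bar f(\mathsf r(Z))\le f(Z^+)$ with probability at least $1-3d\tau$. Hence
$$\mathbb E|\bar f(\mathsf r(Z))-f(Z)|\le\mathbb E[f(Z^+)-f(Z)]+3d\tau\le2\eta .$$
Round $\bar f$ down to multiples of $1/s$, and apply Lemma A.2 with $\Psi=\mathsf r\circ F$. Identifying functions on $\mathcal G$ with their compositions with $\mathsf r$, we obtain $g^*\in\mathcal F$ with $\|g^*-f\|_{L^1(P_Z)}\le7\eta$.

**Step 2: selection.** Let $\hat{\mathbb E}$ denote the average over a second subsample, of size $\lceil C\eta^{-2}\log(2|\mathcal F|)\rceil$. Choose $\hat g\in\mathcal F$ to minimize
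$$\Delta(g)=\max_{g_1,g_2\in\mathcal F}\Big|\hat{\mathbb E}\big[(\mathbb 1\{X>0\}-g)\operatorname{sign}(g_1-g_2)\big]\Big| .$$
By Hoeffding's inequality, with probability at least $11/12$, all $|\mathcal F|^3$ averages are within $\eta$ of their means. On this event, $\Delta(\hat g)\le\Delta(g^*)\le8\eta$. With $\sigma=\operatorname{sign}(\hat g-g^*)$,
$$\|\hat g-g^*\|_{L^1(P_Z)}=\mathbb E[(f-g^*)\sigma]-\mathbb E[(f-\hat g)\sigma]\le7\eta+9\eta .$$
Thus $\|\hat g-f\|_{L^1(P_Z)}\le23\eta$.

**Step 3: estimation.** The average over a third subsample, of size $\lceil C\eta^{-2}\rceil$, is within $\eta$ of its conditional mean with probability at least $11/12$. Altogether, it is within $24\eta<\varepsilon/2$ of $\theta(P)$ with probability at least $3/4$. Taking the median of $\lceil C\log(2/\alpha)\rceil$ repetitions reduces the failure probability to $\alpha$. Each repetition uses at most $(D/\tau)^C$ observations, so Lemma A.1 gives the stated sample size. $\square$

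## B Proof of the results from Section 4

### B.1 Proof of Lemma 6

**Step 1: a stable mixture.** Let $\sigma(x)=e^x/(1+e^x)$ and $\pi_j(x)=\lambda_j\sigma(x)/4$. For $a\in\{0,1\}^m$, put
$$w_a(z)=\prod_j\pi_j(z_j)^{a_j}\{1-\pi_j(z_j)\}^{1-a_j}.$$
Then $\sum_aw_a(z)=1$, $\partial_j\log w_a\in[-\lambda_j/4,1]$, and $\partial_i\partial_j\log w_a=0$ for $i\ne j$.

Let $\xi$ and $(\xi_a)$ be independent standard normal variables. Since $\mathbb Ee^{-s/\xi^2}=e^{-\sqrt{2s}}$ for $s\ge0$, any nonnegative numbers $u_a$ satisfy
$$\sum_au_a^2\,\xi_a^{-2}\ \overset{\rm d}=\ \Big(\sum_au_a\Big)^2\xi^{-2}. \tag{8}$$
Hence $G(z)=\frac12\log\sum_aw_a(z)^2\xi_a^{-2}$ has the law of $-\log|\xi|$ for every $z$.

Under weights on $a$ proportional to $w_a^2\xi_a^{-2}$, the derivative $\partial_jG$ is the mean of $\partial_j\log w_a$. For $i\ne j$, the derivative $\partial_i\partial_jG$ is twice the covariance of $\partial_i\log w_a$ and $\partial_j\log w_a$. Thus $\partial_jG\in[-\lambda_j/4,1]$ and $|\partial_i\partial_jG|\le2$.

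**Step 2: Gaussian marginals.** Take an independent copy $\tilde G$, and set $H(z)=G(z)-\tilde G(-z)$. Then $\partial_jH\in[-\lambda_j/2,2]$, and $|\partial_i\partial_jH|\le4$ for $i\ne j$. Each $H(z)$ is the logarithm of an absolute Cauchy variable, so it has density $\psi(u)=1/(\pi\cosh u)$.

The odd increasing map $T(u)=\Phi^{-1}\big(\frac2\pi\arctan e^u\big)$ takes this law to $\mathcal N(0,1)$. For $u\ge0$,
$$\psi(u)\le\tfrac2\pi e^{-u}\le\tfrac4\pi\cdot\tfrac2\pi\arctan e^{-u}=\tfrac4\pi\{1-\Phi(T(u))\}.$$
We have $T'=\psi/\Phi'(T)$, and $\{1-\Phi(x)\}/\Phi'(x)\le\min(\sqrt{\pi/2},1/x)$ for $x>0$. Therefore $T'\le2$ and $|T|T'\le2$. Since $T''=T'(\psi'/\psi+TT')$ and $|\psi'/\psi|\le1$, we also have $|T''|\le6$. By the chain rule, $W=T\circ H$ has properties 1 and 2.

**Step 3: the coupling.** Put $\rho_0(z,z')=\sum_a\sqrt{w_a(z)w_a(z')}$. Assign each $a$ to the first index $i$ that maximizes $w_a(z_i)$, and let $\mathcal A_i$ be the set assigned to $i$. Then
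$$r_i:=\sum_{a\notin\mathcal A_i}w_a(z_i)\le\sum_{l\ne i}\rho_0(z_i,z_l).$$
Let $R_i=\sum_{a\in\mathcal A_i}w_a(z_i)^2\xi_a^{-2}$, and let $G'_i=\frac12\log\big(R_i+r_i^2/\xi_i'^{\,2}\big)$ with fresh standard normal variables $\xi'_i$. The $G'_i$ are independent, and by (8) each has the law of $-\log|\xi|$.

Both $G(z_i)$ and $G'_i$ are at least $\frac12\log R_i$. When $r_i\le1/2$, (8) shows that each excess has mean $-\log(1-r_i)\le2r_i$. When $r_i>1/2$, we use $\mathbb E\big|\log|\xi|\big|<\infty$ instead. In both cases, $\mathbb E|G(z_i)-G'_i|\le Cr_i$.

Apply the same construction independently to $\tilde G$ at the points $-z_i$, and put $W'_i=T(G'_i-\tilde G'_i)$. Since $T'\le2$, property 3 holds with $\rho(z,z')=\{\rho_0(z,z')+\rho_0(-z,-z')\}/2$.

Finally, $\rho_0$ is the Hellinger affinity of two products of Bernoulli laws, so
$$\rho_0(z,z')\le\prod_j\Big\{1-\tfrac12\Big(\sqrt{\pi_j(z_j)}-\sqrt{\pi_j(z'_j)}\Big)^2\Big\}.$$
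At independent standard normal vectors, the right side has mean $\prod_j\big\{1-\frac{\lambda_j}4\operatorname{Var}\sqrt{\sigma(\xi)}\big\}$. This proves property 4. $\square$

### B.2 Proof of Theorem 5

Take $W$ from Lemma 6 with $m=d$ and $\lambda_j=\min\{\gamma_j/(2\beta),1\}$. Given $W$, let $Q_W$ be the distribution of $(X,Y,Z)$, where
$$X=\gamma^\top Z+\sqrt2\,\beta\,W(Z)+\sqrt{1-\beta^2}\,\xi_1,\qquad Y=\frac{W(Z)+\xi_2}{\sqrt2},$$
and $(Z,\xi_1,\xi_2)\sim\mathcal N(0,I_{d+2})$. Conditional independence holds, and the conditional mean of $X$ is nondecreasing by property 1. Thus $\mathbb E_{Q_W}[\phi]\le\alpha$.

In a sample of size $n$, replace each $W(Z_i)$ by the variable $W'_i$ from property 3. The observations become independent. In each of them, $(X-\gamma^\top Z,Y)$ is centred Gaussian and independent of $Z$, with variances $1+\beta^2$ and $1$ and covariance $\beta$. This is exactly model (1).

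Given $Z_i$, $W(Z_i)$ and $W'_i$, the two Gaussian laws of $(X_i,Y_i)$ are within $|W(Z_i)-W'_i|$ in total variation, because $\beta\le1/2$. By properties 3 and 4,
$$\mathbb E_P[\phi]\le\alpha+\sum_{i=1}^n\mathbb E|W(Z_i)-W'_i|\le\alpha+Cn^2e^{-c\sum_j\lambda_j}.\qquad\square$$

### B.3 Proof of Theorem 4

**Step 1: the alternative.** Put $R=m^{1/4}$ and $B=\lceil(64Rm)^2\rceil$, and take the largest $m$ with $mB\le d$. Then $\sqrt m\ge cd^{1/7}$. Any coordinates of $Z$ beyond the first $mB$ will be independent standard normal under all distributions, and we ignore them.

Split $z$ into blocks $z_1,\dots,z_B\in\mathbb R^m$, and write $S_b=m^{-1/2}\sum_jz_{bj}$ and $S=B^{-1/2}\sum_bS_b$. Define $P$ by the density
$$p(x,y,z)\propto\exp\Big\{-\frac{x^2+y^2+\|z\|^2}2+\frac18\sum_bS_b^2+\frac{(x+y)S}4+\frac{(x+y)^2}{32}\Big\}.$$
In the orthonormal coordinates $\big((x+y)/\sqrt2,\,S\big)$, the precision matrix is
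$$\begin{pmatrix}7/8&-\sqrt2/4\\-\sqrt2/4&3/4\end{pmatrix},$$
and its eigenvalues on the orthogonal complement are $1$ and $3/4$. Thus $P$ is Gaussian, with covariance eigenvalues in $[1/2,3]$, and
$$\operatorname{Var}(X+Y)=\tfrac{48}{17},\qquad\operatorname{Var}(X)=\operatorname{Var}(Y)\le2,\qquad\operatorname{Var}(S_b)\in\big[\tfrac43,\tfrac{28}{17}\big].$$

All mixed derivatives of $\log p$ are nonnegative, so $P$ is MTP$_2$. The partial correlation of $X$ and $Y$ is $(1/16)/(15/16)=1/15$. The pair $(X,Y)$ depends on $Z$ only through $S$, and the law of $(X,Y,S)$ does not depend on $d$. Hence $\theta(P)$ is a positive constant.

**Step 2: the nulls.** Take independent functions $W_1,\dots,W_B$ from Lemma 6 with $\lambda_j=m^{-1/2}$, and let $W(z)=B^{-1/2}\sum_bW_b(z_b)$. For $o=(x,y,z)$, put
$$\ell(o,w)=\exp\big\{(x+y)w/4-(x+y)^2/32\big\}.$$
If $\xi\sim\mathcal N(0,1)$, then $\mathbb E\,\ell(o,\xi)=1$ for every $o$. If also $O\sim P$ is independent of $\xi$, then $\mathbb E\,\ell(O,\xi)^2=\mathbb Ee^{(X+Y)^2/16}\le2$.

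Let $\mathcal B=\{|x|\le R,\,|y|\le R\}$, and let $Q_W$ have density $q\propto p(o)\,\ell(o,W(z))\,\mathbb 1_{\mathcal B}(o)$. The normalizing constant is positive, and it is finite almost surely because its mean is at most one. On the box $\mathcal B$,
$$\log q=\text{const}-\frac{x^2+y^2+\|z\|^2}2+\frac18\sum_bS_b^2+\frac{(x+y)(S+W)}4 .$$
There is no $xy$ term, so conditional independence holds. By property 1, $S+W$ is nondecreasing, so the mixed derivatives involving $x$ or $y$ are nonnegative. Mixed derivatives between different blocks vanish. Those within a block are at least
$$\frac1{4m}-\frac R2\cdot\frac{32}{\sqrt B}\ge0 .$$
Hence $Q_W\in H_0^{\rm TP}$.

**Step 3: two thinnings of one Poisson process.** Let $\Lambda=e^{c_1\sqrt m}$ for a small universal $c_1>0$, and let $M=\Lambda^2$. Independently of $W$, draw a Poisson process of points $(o,u)\in\mathbb R^{d+2}\times(0,\infty)$ with intensity $\Lambda P\otimes\text{Lebesgue}$. Call a point *low* if $u\le M$, and *high* otherwise.

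Apply property 3 in each block to the $z$ values of the low points. Give each low point the mark $W'=B^{-1/2}\sum_bW'_b$, and give the high points fresh standard normal marks. Given the process, all marks are independent $\mathcal N(0,1)$. Consider two experiments.

- The first keeps $o$ when $o\in\mathcal B$ and $u\le\ell(o,W(z))$. Given $W$, the kept points form a Poisson process with intensity proportional to $Q_W$.
- The second keeps $o$ when $u\le\ell(o,W')$. The kept points form a Poisson process with intensity $\Lambda P$.

In each experiment, apply $\phi$ to $n$ kept points drawn at random without replacement, and accept if fewer than $n$ are kept. The first experiment rejects with probability at most $\alpha$. We may assume that $n\le\Lambda/2$, since the bound to be proved is otherwise trivial. By Chebyshev's inequality, the second experiment then rejects with probability at least $\mathbb E_P[\phi]-4/\Lambda$.

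**Step 4: counting disagreements.** We bound the expected number of points kept in exactly one experiment.

High points contribute at most $2\Lambda\,\mathbb E(\ell(O,\xi)-M)_+\le4/\Lambda$. Points outside $\mathcal B$ contribute at most $\Lambda P(\mathcal B^c)\le4\Lambda e^{-\sqrt m/4}$.

The heights of the low points are uniform on $(0,M)$, independently of their locations, their marks and $W$. Since $s\mapsto\min(e^s,M)$ is $M$-Lipschitz, a low point in $\mathcal B$ gives a disagreement with conditional probability at most $(R/2)|W(z)-W'|$.

Under $P$, a block differs from $\mathcal N(0,I_m)$ only in the variance of $S_b$, which lies in $[4/3,28/17]\subset(0,2)$. Its density with respect to $\mathcal N(0,I_m)$ therefore has bounded second moment. By Cauchy–Schwarz, property 4 and $\rho\le1$, two independent copies of a block satisfy $\mathbb E\rho\le Ce^{-c\sqrt m}$. The number $N$ of low points has $\mathbb E[N(N-1)]=\Lambda^6$. By property 3, low points in $\mathcal B$ thus contribute at most $CR\sqrt B\,\Lambda^6e^{-c\sqrt m}$.

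For sufficiently small $c_1$, the three contributions sum to at most $C/\Lambda$. The two experiments therefore keep the same points with probability at least $1-C/\Lambda$. It follows that, for all $n$,
$$\mathbb E_P[\phi]\le\alpha+Cn/\Lambda\le\alpha+Cn\exp(-cd^{1/7}).\qquad\square$$
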